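# Sample Complexity of Learning Overcomplete (Analysis and Synthesis) Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity-promoting regularizer for an inverse problem is often learned from examples, by tuning it so that the exact minimizer of the regularized problem matches the ground truth. The learned operator is usually overcomplete, with $N\ge n$ filters or atoms for signals in $\mathbb R^n$. Known generalization bounds for $s$ examples are of order $\sqrt{nN/s}$ at best. We determine the worst-case generalization error, up to factors subpolynomial in $s$ and logarithmic in the condition number, with no constraint on the operator. For the $\ell_1$-synthesis model, the parameter count is correct. For the $\ell_1$-analysis model with a well-conditioned forward map, the rate is $\min\{(n^3N)^{1/4}/\sqrt s,\ (n^2/s)^{1/4}\}$. It grows like the fourth root of the number of filters and then stops growing. The unusual exponent $1/4$ in $s$ cannot be improved by any training method, but it becomes $1/2$ when $\ell_1$ is replaced by $\ell_p$ with $1<p<2$. The proofs rest on a continuity estimate for the decoder with respect to the graph of the learned operator.

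## 1 Introduction

Variational methods recover a signal $x\in\mathbb R^n$ from noisy observations $y\approx Ax$ by solving one of two problems [3]:

$$
\min_x\ \tfrac12\|Ax-y\|^2+\|Wx\|_1,\qquad\qquad \min_z\ \tfrac12\|A\Psi z-y\|^2+\|z\|_1,\quad x=\Psi z. \tag{$*$}
$$

The first is the *analysis* model, with $W\in\mathbb R^{N\times n}$. The second is the *synthesis* model, with $\Psi\in\mathbb R^{n\times N}$. In *bilevel learning*, $W$ or $\Psi$ is chosen to minimize the reconstruction error of the solution of $(*)$ on training pairs [4–7].

Kouni [1] studies a network made of $L$ iterations of ADMM for the analysis model, under adversarial attacks. That work bounds the generalization error through the continuity of the decoder in $W$, with a constant that is large but enters only logarithmically. This idea does not apply directly to $(*)$, since the constant grows with $L$ and needs spectral bounds on $W$.

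**Contributions in the context of related work.** We adapt the idea to exact minimizers, in order to answer the following question:

$$
\textit{How many training pairs are needed to learn an overcomplete regularizer?}\tag{$\star$}
$$

- We parameterize the decoder by the *graph* of the operator and prove Hölder continuity in this parameter. The parameter space is then compact without any constraint, and both models are covered at once.
- We obtain upper and lower bounds with matching exponents.

> **Theorem** (informal; cf. Theorem 1). Let $A$ have condition number at most $\kappa$. Whenever it is below one, the worst-case generalization error scales like $\sqrt{nN/s}$ for the synthesis model, and like
> $$\min\Big\{\sqrt{nN/s},\ \ \kappa(n^3N)^{1/4}/\sqrt s,\ \ \kappa(n^2/s)^{1/4}\Big\}$$
> for the analysis model.

- We deduce that about $\kappa^4n^2/\varepsilon^4$ pairs are sufficient to learn the best analysis operator *of any size* to accuracy $\varepsilon$, and necessary when $\varepsilon$ is small. With an $\ell_p$ penalty, $1<p<2$, about $\kappa^2n^2/\varepsilon^2$ pairs suffice.

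## 2 Related work

**Generalization of learned regularizers.** The closest work is that of Alberti et al. [8]. They note that earlier studies of bilevel $\ell_1$ learning had left generalization untreated, and they prove upper bounds for compact classes of synthesis operators. In finite dimension, their injectivity assumption excludes $N>n$. General covering bounds for learned reconstruction and for contractive implicit networks appear in [9, 10], and pseudo-dimension bounds for bilevel problems appear in [11, 12].

For unstructured operators, all these complexity estimates are at least linear in $nN$. The bounds of [13] concern a different, unsupervised objective. To our knowledge, neither a bound independent of $N$ nor a matching lower bound was known for $(*)$.

| Method | Requires | Dependence on $N$ | Lower bound for $(*)$ |
|---|---|---|---|
| Covering the parameters [8–10] | Compactness and a stability constant | $\sqrt N$ | None |
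| Pseudo-dimension [11, 12] | Semialgebraic structure | At least $\sqrt N$ | None |
| **This work, synthesis** | No condition on $\Psi$ | $\sqrt N$ | **Matching** |
| **This work, analysis** | No condition on $W$ | $N^{1/4}$, **then constant** | **Matching** |

*Table 1: Generalization error bounds at a fixed condition number.*

**Continuity and sparsification.** The passage from continuity in the parameter to covering numbers and Dudley's integral follows [1], and goes back to [2] for unfolded networks. We use this strategy but none of the estimates of those papers. Sparsifying a model before covering it is also a familiar device [21]. The sparsifiers we need are those of Talagrand [14] and Cohen and Peng [15]; see [16] for a recent refinement. The gain from uniform convexity when $p>1$ was used for active regression in [20].

**Lower bounds.** Storing bits in an $\ell_1$ norm through a Hadamard-type transform is an idea from lower bounds for subspace sketches and embeddings [17, 18]. Those results concern values of the norm. We need the *minimizer* in $(*)$ to reveal single bits at observations fixed in advance. For this we build a decoder for a product code into the regularizer, in the spirit of linear programming decoding [19].

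## 3 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, $\Pi$ for the projection onto $\mathbb B$, and $[b]=\{1,\dots,b\}$. For maps on $\mathbb B$, set $\|h\|_\infty=\sup_{y\in\mathbb B}\|h(y)\|$. Covering numbers are denoted by $\mathcal N$. Constants $c,C>0$ may change between occurrences.

**Assumptions.** **(a)** The singular values of $A\in\mathbb R^{m\times n}$, $m\ge n$, lie in $[1/\kappa,1]$. **(b)** The $s$ training pairs $(x_i,y_i)$ are i.i.d. from a distribution $\mathcal D$ on $\mathbb B\times\mathbb B$.

**Remark.** Denoising corresponds to $\kappa=1$. An underdetermined problem with $\|A\|\le1$ and an added ridge term $\frac\mu2\|x\|^2$ satisfies (a) with $\kappa=\sqrt{1+1/\mu}$, after stacking $A$ on $\sqrt\mu I$ and rescaling.

**Definition (hypothesis classes).** For $N\ge n$ and $1\le p<2$, let $\mathcal A^p_N$ consist of the decoders

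$$
h_W(y)=\Pi\Big(\arg\min_x\ \tfrac12\|Ax-y\|^2+\|Wx\|_p^p\Big),\qquad W\in\mathbb R^{N\times n},
$$

and write $\mathcal A_N=\mathcal A^1_N$. Let $\mathcal S_N$ consist of the decoders $\Pi(\Psi z)$, where $\Psi\in\mathbb R^{n\times N}$ and $z$ solves the synthesis problem. The index $N=\infty$ denotes the union over all $N$.

The projection $\Pi$ never increases the reconstruction error, and it is inactive when $\kappa=1$.

**Generalization and excess risk.** Let $\mathcal L_{\rm train}(h)=\frac1s\sum_i\|h(y_i)-x_i\|^2$ and $\mathcal L_{\rm true}(h)=\mathbb E\|h(y)-x\|^2$. Define

$$
\mathrm{GE}(\mathcal H)=\sup_{A,\mathcal D}\ \mathbb E\sup_{h\in\mathcal H}|\mathcal L_{\rm train}(h)-\mathcal L_{\rm true}(h)|,
$$

$$
\mathrm{ER}(\mathcal H)=\sup_A\ \inf_{\hat h}\ \sup_{\mathcal D}\Big(\mathbb E\,\mathcal L_{\rm true}(\hat h)-\inf_{h\in\mathcal H}\mathcal L_{\rm true}(h)\Big).
$$

Here $\hat h$ ranges over all learning rules with values in $\mathcal H$. Minimizing $\mathcal L_{\rm train}$ to arbitrary precision shows that $\mathrm{ER}\le2\,\mathrm{GE}$.

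## 4 Main results

Set

$$
\Phi_{\rm syn}=\min\Big\{1,\sqrt{\frac{nN}s}\Big\},\qquad
\Phi_{\rm an}=\min\Big\{\Phi_{\rm syn},\ \frac{\kappa(n^3N)^{1/4}}{\sqrt s},\ \kappa\Big(\frac{n^2}s\Big)^{1/4}\Big\}.
$$

> **Theorem 1 (Generalization error).** Let $n\le N\le\infty$, $s\ge1$ and $\kappa\ge1$.
>
> (i) For an absolute constant $C$,
> $$\mathrm{GE}(\mathcal A_N)\le C\log(2\kappa s)\,\Phi_{\rm an},\qquad \mathrm{GE}(\mathcal S_N)\le C\log(2\kappa s)\,\Phi_{\rm syn}.$$
> (ii) For every $\eta>0$ there are $n_0$ and $c>0$, depending only on $\eta$, such that for $n\ge n_0$,
> $$\mathrm{GE}(\mathcal A_N)\ge c\,s^{-\eta}\,\Phi_{\rm an},\qquad \mathrm{GE}(\mathcal S_N)\ge c\,s^{-\eta}\,\Phi_{\rm syn}.$$
> The lower bounds hold for $A=A_\kappa:=\mathrm{diag}(1,\dots,1,1/\kappa)$, with noise $y-Ax$ that is centered and independent of $x$.

**Corollary 2 (Sample complexity).** For every $\eta>0$ and $n\ge n_0(\eta)$,

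$$
c_\eta\,s^{-\eta}\ \le\ \frac{\mathrm{ER}(\mathcal A_\infty)}{\min\{1,\kappa(n^2/s)^{1/4}\}}\ \le\ C\log(2s).
$$

Thus, with $S=\kappa^4n^2/\varepsilon^4$, excess risk $\varepsilon\le1$ is reached with $O(S\log^4(2S))$ pairs. For any fixed $a,\eta>0$, if $\varepsilon\le(\kappa n)^{-a}$ and $n\ge n_0(a,\eta)$, then every learning rule with values in $\mathcal A_\infty$ needs at least $c_{a,\eta}S^{1-\eta}$ pairs.

> **Theorem 3 ($\ell_p$ penalties).** For $1<p<2$,
> $$\mathrm{GE}(\mathcal A^p_\infty)\le C_p\,\frac{\kappa n\log^3(2s)}{\sqrt s}.$$

**Significance of Theorems 1 and 3.** Arbitrarily many analysis filters can be learned from polynomially many examples. The synthesis model behaves differently: $\mathcal S_\infty$ obeys no bound $C(n)s^{-a}$ with $a>0$ independent of $n$, even for denoising. The advantage of the analysis model begins at redundancy $N/n=\kappa^4$. Its slow rate $s^{-1/4}$ is specific to $p=1$.

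**The path to Theorem 1.** For a linear subspace $E\subset\mathbb R^n\times\mathbb R^N$, let $\mathrm{prox}_E(y)$ be the $x$-component of a minimizer of

$$
G(x,z)=\tfrac12\|x-y\|^2+\|z\|_p^p\qquad\text{over }(x,z)\in E. \tag{1}
$$

Both models reduce to this form (Appendix A). Let $P_E$ be the orthogonal projector onto $E$.

> **Theorem 4 (Continuity of the decoder in the graph).** For $1\le p<2$ and all subspaces $E,E'\subset\mathbb R^n\times\mathbb R^N$,
> $$\|\mathrm{prox}_E-\mathrm{prox}_{E'}\|_\infty\le4N^{1/4}\|P_E-P_{E'}\|^{1/2}.$$

**Why does Theorem 4 matter?** It gives finite covers of unbounded sets of operators. It also lets the lower bound use hidden variables and hard linear constraints, because these are limits of ordinary operators.

**Proposition 5 (Covering numbers).** Let $0<t\le1$. For $n\le N<\infty$ and $\mathcal H\in\{\mathcal A_N^p,\mathcal S_N\}$,

$$
\log\mathcal N(\mathcal H,\|\cdot\|_\infty,t)\le2nN\log\big(1+64\kappa^2\sqrt N/t^2\big). \tag{2}
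$$

Moreover,

$$
\log\mathcal N(\mathcal A_\infty,\|\cdot\|_\infty,t)\le Cn^2\kappa^4t^{-4}\log^2(2n\kappa/t). \tag{3}
$$

Dudley's integral of the smaller of these two bounds yields the exponent $N^{1/4}$.

For the converse, fix $A=A_\kappa$ and let $e$ be the last coordinate vector. We say that $\mathcal H$ contains an *$(M,t)$-cube* if there are $y_i,c_i\in\frac12\mathbb B\cap e^\perp$, $i\in[M]$, such that for every $\sigma\in\{\pm1\}^M$ some $h_\sigma\in\mathcal H$ satisfies

$$
\|h_\sigma(y_i)-c_i-t\sigma_ie\|\le t/2\qquad\text{for all }i.
$$

> **Theorem 6 (Large cubes).** For every $\eta>0$ there are $n_0$ and $0<c\le1/9$ with the following property. Let $n_0\le\nu\le n\le N$, and let $K\in[\nu,N]$ be finite. Then, for some $M\ge c\,\nu K^{1-\eta}$:
>
> - $\mathcal A_N$ contains an $(M,t)$-cube with $t=cK^{-\eta}\min\{1,\kappa(\nu/K)^{1/4}\}$;
> - $\mathcal S_N$ contains an $(M,t)$-cube with $t=cK^{-\eta}$.

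**Why does Theorem 6 matter?** It shows that (2) and (3) are both nearly attained where they cross. In the construction, $K$ filters store about $K$ codewords of length about $\nu$. The observation selects one codeword, which lowers the objective by about $\sqrt{\nu/K}$. Further filters transfer this gain to one chosen message bit. Since the data term is quadratic, the output moves by about $(\nu/K)^{1/4}$.

All proofs are in Appendix C.

## 5 Conclusion and future work

We answered $(\star)$ at the level of exponents for both sparsity models. Overcompleteness costs a full parameter count in the synthesis model, while its cost is bounded in the analysis model.

Our lower bounds lose a factor $s^{\eta}$ and need $n\ge n_0(\eta)$. They therefore leave open the exact rates in small dimension, and the dependence on $n$ at constant accuracy. They are also worst-case results, and Gaussian noise may allow faster rates. The lower bound in Corollary 2 uses signal-dependent noise. We have not addressed the computational cost of training.

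## Appendix A: From operators to subspaces

The function $G$ in (1) is coercive, and $G-\frac12\|x\|^2$ is convex. So a minimizer $(x,z)\in E$ exists, and

$$
G(x',z')\ge G(x,z)+\tfrac12\|x'-x\|^2\qquad\text{for all }(x',z')\in E. \tag{4}
$$

In particular, $x$ is unique. For $y\in\mathbb B$, taking $(x',z')=0$ gives $\|x\|^2+\|z\|_p^p\le\langle x,y\rangle\le\|x\|$. Therefore

$$
\|z\|_p^p\le\tfrac14,\qquad\|(x,z)\|^2\le\|x\|^2+\|z\|_p^p\le1. \tag{5}
$$

The map $\mathrm{prox}_E$ is the proximal map of the convex function $R_E(x)=\inf\{\|z\|_p^p:(x,z)\in E\}$, so it is $1$-Lipschitz in $y$.

Write $A=UT$, where $T=(A^\top A)^{1/2}$ and $U^\top U=I$. Then $\|Ax-y\|^2-\|Tx-U^\top y\|^2$ does not depend on $x$. Hence every decoder has the form

$$
h(y)=\Pi\,T^{-1}\mathrm{prox}_E(U^\top y),\qquad\|T^{-1}\|\le\kappa. \tag{6}
$$

Here $E$ is the *analysis graph* $\{(x,WT^{-1}x)\}$ or the *synthesis graph* $\{(T\Psi z,z)\}$. As $W$ and $\Psi$ are unconstrained, every graph over the $x$-space, respectively the $z$-space, occurs.

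## Appendix B: Auxiliary Theorems

Besides symmetrization and the inequalities of Hoeffding and Bernstein, we use four results.

**Theorem B.1 (Dudley's bound; cf. [21, Lemma A.5]).** Let $\mathcal H$ be a class of maps into $\mathbb B$, and let $\varphi_1,\dots,\varphi_s:\mathbb B\to[-4,4]$ be $4$-Lipschitz. Fix $y_1,\dots,y_s$ and put $d_s(h,h')^2=\frac1s\sum_i\|h(y_i)-h'(y_i)\|^2$. For independent uniform signs $\epsilon_i$ and $0<t_0\le1$,

$$
\mathcal R:=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1s\sum_i\epsilon_i\varphi_i(h(y_i))\Big|\le Ct_0+\frac C{\sqrt s}\int_{t_0}^1\sqrt{\log(2\mathcal N(\mathcal H,d_s,t))}\,dt.
$$

**Theorem B.2 ([14]; [15, Sections 2, 3 and 7]).** Let $W$ have $n$ columns, rank $n'\ge1$ and no zero rows.

(a) For $0<\delta\le1$, some $W'$ with at most $Cn\delta^{-2}\log(2n/\delta)$ rows satisfies $\|Wx\|_1\le\|W'x\|_1\le(1+\delta)\|Wx\|_1$ for all $x$.

(b) Let $1<p<2$. There is a positive probability vector $\pi$ such that the orthogonal projector $P$ onto the range of $\mathrm{diag}(\pi)^{1/2-1/p}W$ has $P_{jj}=n'\pi_j$. Form $W'$ from $K\ge C_pn\log^2(2n)$ rows drawn independently from $\pi$, scaling row $j$ by $(K\pi_j)^{-1/p}$. With probability at least $1/2$, we have $\frac12\|Wx\|_p\le\|W'x\|_p\le2\|Wx\|_p$ for all $x$.

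**Theorem B.3 (Rosenthal).** For $q\ge2$, the mean $\bar X$ of $K$ independent copies of $X$ satisfies

$$
\mathbb E|\bar X-\mathbb EX|^q\le C_q\big(K^{-q/2}(\mathbb EX^2)^{q/2}+K^{1-q}\,\mathbb E|X|^q\big).
$$

**Lemma B.4 (Sauer–Shelah).** If a set contains at least half of $\{\pm1\}^{2M}$, then its projection onto some $M$ coordinates is all of $\{\pm1\}^M$.

## Appendix C: Proofs of Main Results

### C.1 Proof of Theorem 4

Fix $y\in\mathbb B$ and put $\delta=\|P_E-P_{E'}\|\le1$. Let $u\in E$ and $u'\in E'$ be minimizers of $G$, with $x$-components $x$ and $x'$. By symmetry, assume $G(u')\le G(u)$.

By (5), both $u'$ and $P_Eu'$ lie in the unit ball, and $\|P_Eu'-u'\|\le\delta$. On that ball, $G$ is Lipschitz with constant $\sqrt{4+4N}\le3\sqrt N$. If $x''$ is the $x$-component of $P_Eu'$, then (4) gives

$$
\tfrac12\|x''-x\|^2\le G(P_Eu')-G(u)\le G(P_Eu')-G(u')\le3\sqrt N\delta.
$$

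Thus $\|x'-x\|\le\delta+\sqrt6N^{1/4}\sqrt\delta\le4N^{1/4}\sqrt\delta$. ∎

### C.2 Proof of Proposition 5

For each graph $E$, one of $E$ and $E^\perp$ has dimension $n$. So $P_E=VV^\top$ in the analysis case and $P_E=I-VV^\top$ in the synthesis case, where $V\in\mathbb R^{(n+N)\times n}$ has orthonormal columns.

These matrices $V$ lie in the unit ball of a normed space of dimension at most $2nN$. They therefore contain a $\delta$-net of size at most $(1+2/\delta)^{2nN}$. Since $\|VV^\top-V'V'^\top\|\le2\|V-V'\|$, Theorem 4 and (6) give (2), with $\delta=t^2/(32\kappa^2\sqrt N)$.

For (3), let $f(x)=\|WT^{-1}x\|_1$. Let $f'$ be its sparsifier from Theorem B.2(a), with $\delta=t^2/\kappa^2$. Let $x,x'$ be the two proximal points of some $y\in\mathbb B$. Adding the two instances of (4), and then using (5), gives

$$
\|x-x'\|^2\le(f'-f)(x)-(f'-f)(x')\le\delta f(x)\le\delta/4.
$$

So every member of $\mathcal A_\infty$ is within $t/2$ of $\mathcal A_K$, for some fixed $K\le Cn\kappa^4t^{-4}\log(2n\kappa/t)$. Now apply (2) at scale $t/2$. ∎

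### C.3 Proof of Theorem 1(i)

Put $\ell=\log(2\kappa s)$. We show that the quantity $\mathcal R$ of Theorem B.1 satisfies

$$
\mathcal R\le C\ell\,\Phi_{\rm an}\ \text{ for }\mathcal A_N,\qquad\mathcal R\le C\ell\,\Phi_{\rm syn}\ \text{ for }\mathcal S_N. \tag{7}
$$

Symmetrization with $\varphi_i(x)=\|x-x_i\|^2$ then proves the claim.

Always $\mathcal R\le4$. Both rates equal $1$ if $s\le n^2$, so assume $s>n^2$. The terms containing $N$ affect the minima only if $N\le s/n$. For $1/s\le t\le1$, the integrand in Theorem B.1 is at most

- $C\ell\sqrt{nN}$ for both classes when $N\le s/n$, by (2);
- $C\ell n\kappa^2/t^2$ for $\mathcal A_N$ and every $N$, by (3).

The first estimate, with $t_0=1/s$, gives $\mathcal R\le C\ell\sqrt{nN/s}$. Using both estimates with the same $t_0$ gives the middle term of $\Phi_{\rm an}$, because

$$
\int_0^\infty\min\{\sqrt{nN},\ n\kappa^2/t^2\}\,dt=2\kappa(n^3N)^{1/4}.
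$$

Finally, if $t_0=\kappa(n^2/s)^{1/4}\le1$, the second estimate gives $\mathcal R\le Ct_0+C\ell n\kappa^2/(t_0\sqrt s)\le C\ell t_0$. ∎

### C.4 Proof of Theorem 6

Here $p=1$. We divide the proof into five parts.

#### C.4.1 Realizing a subspace

Let $E\subset\mathbb R^{n_1}\times\mathbb R^{N_1}$, where $n_1\le n$ and $N_1\le N<\infty$. Identify $\mathbb R^{n_1}$ with the last coordinates of $\mathbb R^n$.

**Lemma C.1.** On $\mathbb B\cap\mathbb R^{n_1}$, the map $\mathrm{prox}_E$ is a uniform limit of maps $\mathrm{prox}_{E'}$, where the $E'\subset\mathbb R^n\times\mathbb R^N$ can be taken to be

- analysis graphs, if $\dim E\le n$ and $\operatorname{codim}E\le N$;
- synthesis graphs, if $\dim E\le N$ and $\operatorname{codim}E\le n$.

*Proof.* Add the missing coordinates, declaring each one either free or zero. For $y\in\mathbb R^{n_1}$ they vanish at the minimizer, so the proximal point is unchanged. The new subspace can be given any dimension from $\dim E$ to $n+N-\operatorname{codim}E$. Choose dimension $n$ in the first case and $N$ in the second. An arbitrarily small generic perturbation of a basis makes the subspace a graph of the required type. Apply Theorem 4. ∎

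#### C.4.2 Parameters and the code

We may assume $N<\infty$. Put $\eta'=\eta/3$. Fix an even $b\ge20$ and an integer $k\ge1$ with

$$
\log8/\log(8b)\le\eta',\qquad2/(k+2)\le\eta',
$$

and set $D=8b$. From now on, constants depend only on $\eta$. Let $L$ and $J$ be the largest integers such that, with

$$
d=D^L,\qquad n_1=k+3+bL,\qquad Q=J^k,\qquad r=kJ^2,
$$

we have

$$
n_1+2^{b+2}d\le\nu/2,\qquad Qr\le K/2. \tag{8}
$$

If $n_0$ is large, then $L\ge1$ and $J\ge2$. Maximality and the choice of $b,k$ give

$$
d\ge c\nu,\qquad Qr\ge cK,\qquad8^L\le K^{\eta'},\qquad r\le kK^{\eta'}. \tag{9}
$$

There are distinct nonempty sets $S_1,\dots,S_D\subset[b]$ such that the map $\mathrm{Enc}(\zeta)=(\prod_{a\in S_i}\zeta_a)_{i\in[D]}$ on $\{\pm1\}^b$ satisfies

$$
\langle\mathrm{Enc}(\zeta),\mathrm{Enc}(\zeta')\rangle\le D/2\quad(\zeta\ne\zeta'),\qquad\sum_\zeta\mathrm{Enc}(\zeta)=0. \tag{10}
$$

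To see this, choose the sets independently and uniformly. The inner product depends only on the coordinatewise product $\zeta\zeta'$, so by Hoeffding's inequality the first property fails with probability at most $2^be^{-D/8}=(2/e)^b$. An empty or repeated set occurs with probability at most $D^22^{-b}$. These probabilities sum to less than one. The second property holds because the sets are nonempty.

Call $\alpha\in\{0,\dots,J-1\}^k$ an *address*, and put $v_\alpha=(1,\alpha,\|\alpha\|^2)\in\mathbb R^{k+2}$. Then $\|v_\alpha\|\le3r$. Each of the $Q$ addresses carries a *message* $\mu_\alpha:[b]^L\to\{\pm1\}$. Its codeword $w_\alpha\in\{\pm1\}^d$ is

$$
w_\alpha(i_1,\dots,i_L)=\prod_{l\in S_{i_1}\times\dots\times S_{i_L}}\mu_\alpha(l).
$$

The product sets are distinct and nonempty. So for a uniformly random message, $w_\alpha$ has mean zero and identity covariance.

#### C.4.3 Storing the codewords

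Let $0<\theta\le\theta_0$, where

$$
\theta_0=\frac{\sqrt{d/K}}{8\log(4Q^2)}\quad\text{(analysis)},\qquad\theta_0=\frac1{2r}\quad\text{(synthesis)}.
$$

For at least half of all message arrays $(\mu_\alpha)_\alpha$, we construct a convex function $\mathrm{Mem}$ on $\mathbb R^{k+2}\times\mathbb R^d$ such that

$$
\big(g_\alpha,\ -\tfrac\theta dw_\alpha\big)\in\partial\,\mathrm{Mem}(v_\alpha,w_\alpha)\qquad\text{for every }\alpha. \tag{11}
$$

The vectors $g_\alpha$ do not depend on the messages, and $\|g_\alpha\|\le4r^2$.

**Synthesis.** Put

$$
\mathrm{Mem}(v,u)=\inf\Big\{\|z\|_1:(v,u)=\sum_\alpha z_\alpha(v_\alpha,w_\alpha)\Big\},\qquad g_\alpha=(1+\theta)\Big(1-\frac{\|\alpha\|^2}r,\ \frac{2\alpha}r,\ -\frac1r\Big).
$$

At $(v_{\alpha'},w_{\alpha'})$, the linear form in (11) takes the value

$$
(1+\theta)\big(1-\|\alpha-\alpha'\|^2/r\big)-\theta\langle w_\alpha,w_{\alpha'}\rangle/d.
$$

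This equals $1$ if $\alpha'=\alpha$. Otherwise it lies in $[-\theta,1+2\theta-1/r]\subset[-1,1]$. So the form is a minorant of $\mathrm{Mem}$ that is tight at $(v_\alpha,w_\alpha)$, which proves (11).

**Analysis.** Let $\chi(a)=\cos(2\pi a/J)+\sin(2\pi a/J)$. For each address $\beta$, put $\hat w_\beta=\sum_\alpha\chi(\langle\beta,\alpha\rangle)w_\alpha$. Since $\chi(a)\chi(a')=\cos\frac{2\pi(a-a')}J+\sin\frac{2\pi(a+a')}J$, orthogonality of characters gives

$$
\frac1Q\sum_\beta\chi(\langle\beta,\alpha\rangle)\,\hat w_\beta=w_\alpha. \tag{12}
$$

Set $\gamma_0=\frac12(\chi(0)+\chi(r-1))$ and $\gamma_j=\frac12(\chi(j)-\chi(j-1))$ for $1\le j<r$. Then $|\gamma_j|\le\sqrt2$, and telescoping gives

$$
\chi(a)=\sum_{j=0}^{r-1}\gamma_j\operatorname{sign}(2a-2j+1)\qquad\text{for }a=0,\dots,r-1. \tag{13}
$$

This range contains every $\langle\beta,\alpha\rangle$. With $a_{\beta j}=(1-2j,2\beta,0)$, define

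$$
\mathrm{Mem}(v,u)=\frac1Q\sum_\beta\sum_{j=0}^{r-1}\Big|\langle a_{\beta j},v\rangle-\frac\theta d\gamma_j\langle\hat w_\beta,u\rangle\Big|.
$$

Draw the messages independently and uniformly, and condition on $w_\alpha$. Then $\langle\hat w_\beta,w_\alpha\rangle$ is the sum of one term of size at most $\sqrt2d$ and $Q-1$ independent centered terms. Each of the latter is bounded by $\sqrt2d$ and has variance at most $2d$. Bernstein's inequality and a union bound over the $Q^2$ pairs show that, with probability at least $1/2$, for all $\alpha,\beta$,

$$
|\langle\hat w_\beta,w_\alpha\rangle|\le\sqrt2d+2\sqrt{Qd\log(4Q^2)}+d\log(4Q^2)\le5\sqrt{dK}\log(4Q^2).
$$

The last step uses $d,Q\le K$.

Fix messages for which this holds. At $(v_\alpha,w_\alpha)$, the second term inside each absolute value has size at most $1$, because $\theta\le\theta_0$. The first term is the odd integer $2\langle\beta,\alpha\rangle-2j+1$. The sign of that integer is therefore a subgradient of $|\cdot|$ at the full argument.

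With these signs, (13) and (12) show that the $u$-component of the subgradient is $-\frac\theta dw_\alpha$. The $v$-component is

$$
g_\alpha=\frac1Q\sum_{\beta,j}\operatorname{sign}(2\langle\beta,\alpha\rangle-2j+1)\,a_{\beta j}.
$$

It does not depend on the messages, and $\|a_{\beta j}\|\le4r$ gives $\|g_\alpha\|\le4r^2$. This proves (11).

#### C.4.4 Reading one bit

For $u\in\mathbb R^D$, $a\in\mathbb R$ and $q\in\mathbb R^b$, define

$$
\Gamma(u,a,q)=\sum_{\zeta\in\{\pm1\}^b}\max\Big\{|a-\langle\zeta,q\rangle|,\ \ 4\Big|\langle\mathbf 1,q\rangle-\frac{\langle\mathrm{Enc}(\zeta),u\rangle}D\Big|\Big\}.
$$

Since $\max\{|X|,|Y|\}=\frac12|X+Y|+\frac12|X-Y|$, this is a sum of $2^{b+1}$ absolute values of linear forms. Let $e_1,\dots,e_b$ be the coordinate vectors of $\mathbb R^b$. We claim that, for $\zeta^*\in\{\pm1\}^b$ and $l\in[b]$,

$$
\Big(\tfrac4D\mathrm{Enc}(\zeta^*),\ -\zeta^*_l,\ \xi\Big)\in\partial\Gamma\big(\mathrm{Enc}(\zeta^*),\zeta_l^*,e_l\big)\quad\text{for some }\xi\text{ with }\|\xi\|\le\Lambda:=2^{b+2}\sqrt b. \tag{14}
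$$

Consider the summands at this point.

- If $\zeta\ne\zeta^*$, the first entry of the maximum is at most $2$, and by (10) the second is at least $2$. So $4(\langle\mathbf 1,q\rangle-\langle\mathrm{Enc}(\zeta),u\rangle/D)$ is a tight linear minorant.
- If $\zeta=\zeta^*$, both entries vanish. So $-\zeta^*_l(a-\langle\zeta^*,q\rangle)$ is a tight linear minorant.

Summing these minorants, and using $\sum_{\zeta\ne\zeta^*}\mathrm{Enc}(\zeta)=-\mathrm{Enc}(\zeta^*)$, proves (14).

We now assemble the regularizer. Let $\tau>0$ satisfy

$$
\theta:=4^L\tau^2\le\theta_0,\qquad\Lambda\theta\le\tau/4. \tag{15}
$$

The signal is $x=(v,q_1,\dots,q_L,\omega)\in\mathbb R^{n_1}$, with $v\in\mathbb R^{k+2}$, $q_j\in\mathbb R^b$ and $\omega\in\mathbb R$. The hidden variables are $u^{(j)}\in\mathbb R^{[D]^j}$ for $1\le j\le L$. Write $u^{(0)}=\omega/\tau$ and $\lambda_j=\tau^2(4/D)^{j-1}$. Put

$$
F=\mathrm{Mem}(v,u^{(L)})+\sum_{j=1}^L\lambda_j\sum_{i\in[D]^{j-1}}\Gamma\big(u^{(j)}(i,\cdot),\,u^{(j-1)}(i),\,q_j\big),
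$$

and let $R(x)$ be the infimum of $F$ over the hidden variables.

Fix an address $\alpha$ and a position $l\in[b]^L$. Write $q^l=(e_{l_1},\dots,e_{l_L})$, and consider the point

$$
x^\circ=(v_\alpha,\ q^l,\ \tau\mu_\alpha(l)),\qquad u^{(j)}(i_1,\dots,i_j)=\prod_{l'\in S_{i_1}\times\dots\times S_{i_j}}\mu_\alpha(l',l_{j+1},\dots,l_L).
$$

Here $u^{(L)}=w_\alpha$ and $u^{(0)}=\mu_\alpha(l)$. For $i\in[D]^{j-1}$, we have $u^{(j)}(i,\cdot)=\mathrm{Enc}(\zeta^*)$ and $u^{(j-1)}(i)=\zeta^*_{l_j}$, where

$$
\zeta^*_a=\prod_{l'\in S_{i_1}\times\dots\times S_{i_{j-1}}}\mu_\alpha(l',a,l_{j+1},\dots,l_L).
$$

So (14) applies to every copy of $\Gamma$. Adding these subgradients to (11) gives a subgradient of $F$ with the following components.

- In $u^{(j)}$, for $1\le j<L$, it is $(4\lambda_j/D-\lambda_{j+1})u^{(j)}=0$.
- In $u^{(L)}$, it is $(4\lambda_L/D-\theta/d)w_\alpha=0$.
- In $v$, it is $g_\alpha$.
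- In $\omega$, it is $-\lambda_1\mu_\alpha(l)/\tau=-\tau\mu_\alpha(l)$.
- In $(q_1,\dots,q_L)$, it is a vector $\Delta$ with $\|\Delta\|\le\Lambda\sum_j\lambda_jD^{j-1}\le\Lambda\theta\le\tau/4$.

The hidden components vanish, so $(g_\alpha,\Delta,-\tau\mu_\alpha(l))\in\partial R(x^\circ)$. Hence $x^\circ$ is exactly the proximal point of $(v_\alpha+g_\alpha,\ q^l+\Delta,\ 0)$. Proximal maps are $1$-Lipschitz, so

$$
\big\|\mathrm{prox}_R(v_\alpha+g_\alpha,\ q^l,\ 0)-(v_\alpha,\ q^l,\ \tau\mu_\alpha(l))\big\|\le\tau/4. \tag{16}
$$

The input in (16) does not depend on the messages, while the last coordinate of the output reveals the bit $\mu_\alpha(l)$.

#### C.4.5 Counting and rescaling

We have $R=R_E$ for a subspace $E\subset\mathbb R^{n_1}\times\mathbb R^{N_1}$. Its $z$-coordinates are the weighted linear forms inside the absolute values, together with the coefficients $z_\alpha$ in the synthesis case. The hidden variables are projected out. There are at most $2d$ hidden variables, and the copies of $\Gamma$ contribute at most $2^{b+1}d$ forms. By (8):

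- In the analysis case, $\dim E\le n_1+2d\le n$. Since $x$ is unconstrained, $\operatorname{codim}E\le N_1\le Qr+2^{b+1}d\le K$.
- In the synthesis case, $\dim E\le n_1+N_1\le n_1+2^{b+1}d+Q\le K$. Also, $E$ is the projection of a subspace defined by at most $k+2+d+2^{b+1}d\le n$ equations, so $\operatorname{codim}E\le n$.

Thus Lemma C.1 applies in both cases.

Let $\rho=14r^2+2L$. As $R$ is positively homogeneous, $\mathrm{prox}_{R/\rho}(y/\rho)=\mathrm{prox}_R(y)/\rho$. The points

$$
y_{\alpha,l}=(v_\alpha+g_\alpha,q^l,0)/\rho,\qquad c_{\alpha,l}=(v_\alpha,q^l,0)/\rho
$$

lie in $\frac12\mathbb B\cap e^\perp$. For $A=A_\kappa$, formula (6) has $U=I$, and $T^{-1}$ multiplies the last coordinate by $\kappa$.

Put $t=\kappa\tau/\rho$ and suppose $t\le1/2$. The points $c_{\alpha,l}\pm te$ lie in $\mathbb B$, so $\Pi$ does not increase distances to them. By (16) and Lemma C.1 applied to $R/\rho$, each admissible message array gives a decoder $h$ in the class with

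$$
\|h(y_{\alpha,l})-c_{\alpha,l}-t\mu_\alpha(l)e\|\le t/2\qquad\text{for all }\alpha,l.
$$

At least half of all arrays are admissible. Lemma B.4 and (9) therefore give an $(M,t)$-cube with

$$
M=\frac{Qb^L}2=\frac{(Qr)\,d}{2r\,8^L}\ge c\,\nu K^{1-2\eta'}.
$$

By (9), condition (15) holds for all $\tau\le cK^{-\eta'}(\nu/K)^{1/4}$ in the analysis case, and for all $\tau\le cK^{-\eta'}$ in the synthesis case. Since $\rho\le CK^{2\eta'}$ and $\kappa\ge1$, the values of $t$ in the theorem are attainable once $c$ is small enough. ∎

### C.5 Proof of Theorem 1(ii)

We first show that an $(M,t)$-cube in $\mathcal H$ implies

$$
\mathrm{GE}(\mathcal H)\ge\tfrac t{16}\min\{1,\sqrt{M/s}\}. \tag{17}
$$

Draw a uniform index $i\in[M]$ and uniform signs $\xi,\xi'$, all independent. Put

$$
x=y_i+\frac\xi4e,\qquad y=A_\kappa x+\frac{\xi'}{4\kappa}e=y_i+\frac{\xi+\xi'}{4\kappa}e.
$$

Both lie in $\mathbb B$, and the noise is centered and independent of $x$.

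Condition on $i$ and $\xi+\xi'$ for every training pair. On the pairs with $\xi+\xi'=0$, the signs $\xi$ remain independent and uniform. Let $X_i$ be their sum over the pairs with index $i$. Expanding the square gives

$$
\mathcal L_{\rm true}(h)-\mathcal L_{\rm train}(h)=B(h)+\frac1{2s}\sum_iX_i\langle h(y_i),e\rangle,
$$

where the function $B$ is fixed by the conditioning.

Take $\sigma_i=\operatorname{sign}X_i$, breaking ties with fair coins. The supremum of the absolute gap is at least half the difference of the gaps of $h_\sigma$ and $h_{-\sigma}$. The conditional law of $\sigma$ is symmetric, so $B(h_\sigma)-B(h_{-\sigma})$ has mean zero. Hence $\mathrm{GE}(\mathcal H)\ge\frac t{4s}\sum_i\mathbb E|X_i|$.

With $\lambda=s/(2M)$, we have $\mathbb EX_i^2=\lambda$ and $\mathbb EX_i^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\lambda/\sqrt{1+3\lambda}$, and (17) follows.

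Now let $s\ge n_0^2$. Apply Theorem 6 with exponent $\eta/2$, with $\nu=\min\{n,\lfloor\sqrt s\rfloor\}$ and $K=\min\{N,s/\nu\}\in[\nu,s]$. By (17),

$$
\mathrm{GE}(\mathcal A_N)\ge cs^{-\eta}\min\{1,\kappa(\nu/K)^{1/4}\}\sqrt{\nu K/s},\qquad\mathrm{GE}(\mathcal S_N)\ge cs^{-\eta}\sqrt{\nu K/s}.
$$

If $\nu=n$, the factors after $cs^{-\eta}$ equal $\Phi_{\rm an}$ and $\Phi_{\rm syn}$, as one checks separately for $K=N$ and $K=s/n$. Otherwise $\nu\ge\sqrt s/2$ and $K\le4\nu$, so both factors are at least $1/3$, while both rates are at most $1$.

For $s<n_0^2$, the cube with $\nu=K=n_0$ gives a lower bound depending only on $\eta$. ∎

### C.6 Proof of Corollary 2

Write $\Phi=\min\{1,\kappa(n^2/s)^{1/4}\}$. For $N=\infty$, we may replace $\log(2\kappa s)$ by $\log(2s)$ in (7), because $\Phi=1$ when $\kappa\ge s$. This gives the upper bound.

For the lower bound, take an $(M,t)$-cube with $t\le1/9$, and draw $\sigma\in\{\pm1\}^M$ uniformly. Let $\mathcal D_\sigma$ be uniform on the pairs $(c_i+\sigma_ie/2,\ y_i)$. Then

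$$
\mathcal L_{\rm true}(h)=\frac14+\frac1M\sum_i\Big(\|h(y_i)-c_i\|^2-\sigma_i\langle h(y_i),e\rangle\Big).
$$

In particular, $\mathcal L_{\rm true}(h_\sigma)\le\frac14+\frac94t^2-\frac t2\le\frac14-\frac t4$.

Consider any rule $\hat h$ with values in $\mathcal A_\infty$, and condition on the sampled indices. An unsampled $\sigma_i$ is independent of $\hat h$, so its linear term has mean zero. There are at most $s$ sampled indices. By (7), the expected sum of $\sigma_i\langle\hat h(y_i),e\rangle$ over them is at most $Cs\log(2s)\Phi$. Therefore

$$
\mathrm{ER}(\mathcal A_\infty)\ge\frac t4-C\,\frac sM\log(2s)\,\Phi.
$$

Assume $\eta<1$. Apply Theorem 6 with exponent $\eta/10$, with $\nu=\min\{n,\lfloor\sqrt s\rfloor\}$ and $K=s^{1+\eta}/\nu\le s^2$. This gives $M\ge cs^{1+4\eta/5}$ and $t\ge cs^{-\eta/2}\Phi$. For $s\ge s_0(\eta)$, the right-hand side above is at least $t/8$. Smaller $s$ are covered by reducing the constant, since $\mathrm{ER}$ is nonincreasing in $s$.

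Finally, $\mathrm{ER}\le\varepsilon$ forces $s\ge c\min\{\varepsilon^{-1/\eta},S^{1/(1+4\eta)}\}$. If $\varepsilon\le(\kappa n)^{-a}$, then $S\le\varepsilon^{-4-4/a}$. Taking $\eta$ small gives the last assertion. ∎

### C.7 Proof of Theorem 3

We may assume $\kappa n\le\sqrt s$. Work in the coordinates of (6), and fix $f(x)=\|Wx\|_p^p$ with $W\ne0$ and zero rows removed. Take $n',\pi,P$ and the random matrix $W'$ from Theorem B.2(b), with sampled indices $j_1,\dots,j_K$ and $K\ge n$. Put $f'(x)=\|W'x\|_p^p$ and $q=p/(p-1)>2$.

**Sampling the gradient.** Write $\mathbb E_i,\mathbb E_j$ for averages under $\pi$. Set

$$
\phi_x(j)=\pi_j^{-1/p}(Wx)_j,\qquad\mathsf k(i,j)=P_{ij}/\sqrt{\pi_i\pi_j}.
$$

Since $P$ is the projector of Theorem B.2(b),

$$
|\mathsf k(i,j)|\le n',\qquad\mathbb E_j\mathsf k(i,j)^2=n',\qquad\mathbb E_j\,\mathsf k(i,j)\phi_x(j)=\phi_x(i).
$$

Fix $y\in\mathbb B$ and let $x=\mathrm{prox}_f(y)$. Put $g=|\phi_x|^{p-1}\operatorname{sign}\phi_x$, so that $\mathbb E_i|g(i)|^q=f(x)\le1$ by (5). Define

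$$
Z(j)=\frac1K\sum_{a=1}^Kg(j_a)\mathsf k(j_a,j)-\mathbb E_i\,g(i)\mathsf k(i,j).
$$

For every $\Delta\in\mathbb R^n$, Hölder's inequality gives

$$
|\langle\nabla f'(x)-\nabla f(x),\Delta\rangle|=p\,|\mathbb E_jZ(j)\phi_\Delta(j)|\le p\,\|Z\|_{L_q(\pi)}\|W\Delta\|_p. \tag{18}
$$

Let $H(j)=\mathbb E_i|g(i)|^q\mathsf k(i,j)^2$, so that $\mathbb E_jH(j)\le n'$. Jensen's inequality for the density $\mathsf k(\cdot,j)^2/n'$, and the bound on $|\mathsf k|$, give

$$
\big(\mathbb E_i\,g(i)^2\mathsf k(i,j)^2\big)^{q/2}\le(n')^{q/2-1}H(j),\qquad\mathbb E_i|g(i)\mathsf k(i,j)|^q\le(n')^{q-2}H(j).
$$

By Theorem B.3, $\mathbb E\|Z\|_{L_q(\pi)}^q\le C_p((n/K)^{q/2}+(n/K)^{q-1})$. Hence

$$
\mathbb E\|Z\|_{L_q(\pi)}^2\le C_p\,n/K. \tag{19}
$$

**Using uniform convexity.** Suppose the embedding event of Theorem B.2(b) holds. Let $x'=\mathrm{prox}_{f'}(y)$ and $\Delta=x'-x$. Put $a=W'x'$ and $b=W'x$. By (5), $\||a|+|b|\|_p\le3$. The mean value inequality for $t\mapsto|t|^{p-1}\operatorname{sign}t$, followed by Hölder's inequality, gives

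$$
\langle\nabla f'(x')-\nabla f'(x),\Delta\rangle\ge p(p-1)\sum_j\frac{(a_j-b_j)^2}{(|a_j|+|b_j|)^{2-p}}\ge\frac{p(p-1)}3\|W'\Delta\|_p^2.
$$

Terms with $a_j=b_j=0$ are omitted. The optimality conditions read $x+\nabla f(x)=y=x'+\nabla f'(x')$. Pairing them with $\Delta$ and using (18) gives

$$
\|\Delta\|^2+\frac{p(p-1)}3\|W'\Delta\|_p^2\le2p\,\|Z\|_{L_q(\pi)}\|W'\Delta\|_p.
$$

Completing the square yields $\|\Delta\|^2\le\frac{3p}{p-1}\|Z\|_{L_q(\pi)}^2$.

**Covering.** Average (19) over the $s$ training observations. By Markov's inequality, the average of $\|Z\|^2_{L_q(\pi)}$ is at most $4C_pn/K$ with probability at least $3/4$. This event intersects the embedding event. So every $h\in\mathcal A^p_\infty$ is within $d_s$-distance $C_p\kappa\sqrt{n/K}$ of $\mathcal A^p_K$.

Choose $K=\lceil C_pn(\log^2(2n)+\kappa^2/t^2)\rceil$ and apply (2). For $1/s\le t\le1$,

$$
\log\mathcal N(\mathcal A^p_\infty,d_s,t)\le C_p\,n^2\kappa^2t^{-2}\log^3(2s).
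$$

Theorem B.1 with $t_0=1/s$, followed by symmetrization, completes the proof. ∎
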